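# Robust Learning Rules for Independent Component Analysis with More Sources than Microphones

Claude

*Autonomous unpublished manuscript*

**Abstract**

With as many microphones as sources, maximum likelihood independent component analysis has an equilibrium at the true source directions even when its prior is wrong. This paper determines how much of that robustness survives with $I$ sources and $J<I$ microphones, among on-line rules with finitely many adaptive parameters and a non-degenerate equilibrium. It is first shown that, up to $I=2J-2$, a robust rule can be built from tanh units.

Second, from $I=2J-1$ onwards, a rule can be robust only if its influence function is a finite sum of polynomials times sinusoids. To first order, every robust rule is a method of moments or of characteristic functions.

Third, it follows that maximum likelihood is biased by arbitrarily small errors in the prior, even if the gains of the nonlinearities are learned.

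Fourth, robust rules with bounded updates exist for every $I$, but they need $\exp[(I/J)^{1-o(1)}]$ parameters.

## 1 Blind separation with too few microphones

We observe mixtures

$$\mathbf{x}=\mathbf{V}\mathbf{s}=\sum_{k=1}^I s_k\mathbf{v}_k\in\mathbb{R}^J \tag{1}$$

of independent sources, and wish to find the directions of the columns $\mathbf{v}_k$. When $I=J$, the algorithm of Bell and Sejnowski (1995) is maximum likelihood with a prior such as $1/\cosh(s)$ (MacKay 1999). It is useful because the prior does not have to be right. If two outputs $a_i$ and $a_j$ carry different symmetric sources, then $\tanh(a_i)a_j$ has mean zero whatever their densities may be. Amari and Cardoso (1997) describe the estimating functions with this property. The 'folk theorem' adds that, for heavy-tailed sources, the resulting equilibrium is the best one. MacKay proves this for two identically distributed sources under a shape condition; high kurtosis alone is not enough (Forré 2026).

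MacKay leaves the case $I>J$, the 'real cocktail party problem', as a challenge. The directions are still identifiable (Eriksson and Koivunen 2004; Wang and Seigal 2024), though they can be hard to estimate (Xiao *et al.* 2026). Two families of algorithms have grown up. One fits a generative model or a sparse code, with a fixed or adjustable prior (Olshausen and Field 1997; Attias 1999; Lewicki and Sejnowski 2000). The other uses cumulants or characteristic functions (Cardoso 1991; Comon and Rajih 2006; Goyal *et al.* 2014), and needs no prior. Can an algorithm of the first kind be equally indifferent to the source densities? Is there a third kind? I know of no earlier classification of the robust rules for $I>J$.

The answer is given in four parts. Section 3 constructs a robust tanh rule for $I\le 2J-2$. Section 4 proves the main theorem, that for $I\ge 2J-1$ only polynomials and sinusoids will do. Section 5 applies this to maximum likelihood and sparse coding. Section 6 gives nearly matching exponential bounds on the size of a robust rule with bounded updates.

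## 2 Learning rules and robustness

### 2.1 The generative model

Throughout, $I\ge J\ge2$, and the true matrix $\mathbf{V}_0$ has rank $J$ and no two parallel columns. It is in *general position* if every $J$ columns are independent. We write $\mathbf{d}(\mathbf{V})\in\mathbb{R}^{I(J-1)}$ for smooth local coordinates of the column directions.

Let $\gamma_t$ be the centred Gaussian density of variance $t$. We fix *reference densities* $p_1,\dots,p_I$, each a non-Gaussian mixture of the $\gamma_t$ with all moments finite. Their characteristic functions $\varphi_k$ are positive and smooth, with bounded derivatives. The biexponential density is an example. So is the prior belonging to the nonlinearity $\tanh(\beta a)$, since it is the density of a sum of independent biexponential variables:

$$q_\beta(s)\propto[\cosh\beta s]^{-1/\beta},\qquad \int q_\beta(s)e^{iys}\,ds=\prod_{n\ge0}\Big(1+\frac{y^2}{(1+2n\beta)^2}\Big)^{-1}. \tag{2}$$

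We shall need only very mild departures from the reference. For $w=(w_1,\dots,w_I)\in C[1,2]^I$, put

$$p_k^w=p_k+\int_1^2w_k(t)\,\gamma_t\,dt, \tag{3}$$

with Fourier transform $\varphi_k^w$, and let $\mathcal{U}_\epsilon=\{w:0<w_k<\epsilon\text{ for all }k\}$. Normalizing constants will not affect any equilibrium, so we omit them. For $w\in\mathcal{U}_\epsilon$ these densities satisfy MacKay's heavy-tail condition that $p'(s)/sp(s)$ increase for $s>0$, because this ratio is minus the posterior mean of $1/t$.

### 2.2 Learning rules

A *rule with $m$ parameters* consists of an update

$$\Delta\theta=\eta\,\mathbf{F}(\mathbf{x},\theta),\qquad\theta\in\mathbb{R}^m, \tag{4}$$

and an estimate $\mathbf{g}(\theta)$ of $\mathbf{d}(\mathbf{V})$. The vector $\theta$ may hold a mixing matrix, the parameters of a prior, the weights of a recognition network, running averages, or anything else. We assume that $\mathbf{F}(\cdot,\theta)$ is measurable and of polynomial growth. The average update is

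$$\Psi(\theta,\mathbf{V},w)=\int\mathbf{F}(\mathbf{Vs},\theta)\prod_kp_k^w(s_k)\,d\mathbf{s}. \tag{5}$$

Its zeros are the equilibria of (4), and also the large-sample solutions of the corresponding batch equations. Only the even part of $\mathbf{F}$ contributes, so we take $\mathbf{F}$ to be even in $\mathbf{x}$.

The rule is *regular* at $\theta_0$ if:

1. $\mathbf{g}$ and $\Psi$ are twice continuously differentiable near $(\theta_0,\mathbf{V}_0,0)$, and at that point $\Psi=0$ and $\mathbf{H}\equiv\partial\Psi/\partial\theta$ is invertible. There is then a unique nearby equilibrium $\theta(\mathbf{V},w)$.
2. The rule is right for the reference sources: $\mathbf{g}(\theta(\mathbf{V},0))=\mathbf{d}(\mathbf{V})$ for $\mathbf{V}$ near $\mathbf{V}_0$.

Let $\mathcal{O}$ be the interior of the set of small positive $w$ for which $\mathbf{g}(\theta(\mathbf{V}_0,w))=\mathbf{d}(\mathbf{V}_0)$. A regular rule is *robust* if $\mathcal{O}$ meets every $\mathcal{U}_\epsilon$.

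This asks for much less than the folk theorem does. A regular rule that is not robust is biased, even with infinite data, for an open dense set of $w$ in some $\mathcal{U}_\epsilon$.

### 2.3 The influence function

At the equilibrium $\theta=\theta(\mathbf{V}_0,w)$, the first-order effect of a data point on the estimate is

$$\mathbf{f}_w(\mathbf{x})=-\frac{\partial\mathbf{g}}{\partial\theta}\,\mathbf{H}^{-1}\mathbf{F}(\mathbf{x},\theta). \tag{6}$$

This *influence function* has mean zero. Differentiating $\Psi=0$ shows that, under any variation of $\mathbf{V}$ and the sources,

$$\delta\mathbf{g}=\delta\int\mathbf{f}(\mathbf{Vs})\prod_kp_k^w(s_k)\,d\mathbf{s},\qquad\text{with }\mathbf{f}=\mathbf{f}_w\text{ held fixed.} \tag{7}$$

By condition 2 and continuity, the derivative of the estimate with respect to $\mathbf{V}$ is surjective for small $w$. So no component of $\mathbf{f}_w$ vanishes almost everywhere.

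We also record how the characteristic function $\Phi(\xi)=\prod_k\varphi_k(\mathbf{v}_k\cdot\xi)$ of the data responds to a change in $\mathbf{V}$. With $\kappa_k=\log\varphi_k$,

$$\delta\log\Phi(\xi)=\sum_k(\delta\mathbf{v}_k\cdot\xi)\,\kappa_k'(\mathbf{v}_k\cdot\xi). \tag{8}$$

A characteristic function that is the exponential of a polynomial is Gaussian (Marcinkiewicz 1939). Thus $\kappa_k$ is not a polynomial, and each source has infinitely many non-zero cumulants.

## 3 A robust tanh rule for up to $2J-2$ sources

**Theorem 1** *Let $I\le2J-2$, and fix the reference densities. For almost every $\mathbf{V}_0$ there is a regular rule with $I(J-1)$ parameters and a stable equilibrium, whose update is a linear combination of terms $\tanh(\beta\mathbf{u}\cdot\mathbf{x})\tanh(\beta'\mathbf{u}'\cdot\mathbf{x})$. For every $\mathbf{V}$ near $\mathbf{V}_0$ and all independent symmetric sources, $\mathbf{d}(\mathbf{V})$ is an equilibrium of this rule.*

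### 3.1 Proof

Let $\mathbf{V}_0$ be in general position, and let $K$ be a set of $J-1$ sources. Its complement has at most $J-1$ members. So there are non-zero vectors $\mathbf{u}$, orthogonal to the columns in $K$, and $\mathbf{u}'$, orthogonal to the other columns. The outputs $\mathbf{u}\cdot\mathbf{x}$ and $\mathbf{u}'\cdot\mathbf{x}$ are independent and symmetric, so the product of tanh functions has mean zero. We must show that these means detect every change of direction.

Suppose that $\delta\mathbf{V}$ leaves all of them zero to first order. Expand at $\beta=\beta'=0$. No odd Taylor coefficient of tanh is zero, so the variation of $\langle(\mathbf{u}\cdot\mathbf{x})^n(\mathbf{u}'\cdot\mathbf{x})^{n'}\rangle$ vanishes for all odd $n,n'$. Hence the variation of $\langle\sin(t\mathbf{u}\cdot\mathbf{x})\sin(t'\mathbf{u}'\cdot\mathbf{x})\rangle$ has zero Taylor series in $(t,t')$. By (8) this variation is $-\Phi(t\mathbf{u}+t'\mathbf{u}')$ times

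$$t'\sum_{k\notin K}(\delta\mathbf{v}_k\cdot\mathbf{u}')\,\kappa_k'(t\,\mathbf{v}_k\cdot\mathbf{u})+t\sum_{k\in K}(\delta\mathbf{v}_k\cdot\mathbf{u})\,\kappa_k'(t'\mathbf{v}_k\cdot\mathbf{u}'). \tag{9}$$

With $z_k=\mathbf{v}_k\cdot\mathbf{u}$, the coefficient of $t't^{n-1}$ gives

$$\sum_{k\notin K}(\delta\mathbf{v}_k\cdot\mathbf{u}')\,\kappa_k^{(n)}(0)\,z_k^{n-1}=0\qquad(n\ge4). \tag{10}$$

Choose distinct orders $n_k\ge4$ with $\kappa_k^{(n_k)}(0)\ne0$. The determinant of the corresponding equations is a non-zero polynomial in the $z_k$, since different permutations contribute different monomials. The $z_k$ are non-zero, and they vary independently with the lengths of the columns. So for almost every $\mathbf{V}_0$ we have $\delta\mathbf{v}_k\cdot\mathbf{u}'=0$ for all $k\notin K$ and all admissible $\mathbf{u}'$.

Thus $\delta\mathbf{v}_k$ lies in the span of every set of $I-J+1\le J-1$ columns that includes $\mathbf{v}_k$. Taking these sets inside one basis shows that $\delta\mathbf{v}_k$ is parallel to $\mathbf{v}_k$.

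We can therefore select $I(J-1)$ products whose means have an invertible derivative $\mathbf{A}$ with respect to the true directions. Let $\theta$ be the estimated directions, let $\mathbf{u},\mathbf{u}'$ follow them smoothly, and collect the products in a vector $\mathbf{R}(\mathbf{x},\theta)$. Its mean vanishes whenever $\theta=\mathbf{d}(\mathbf{V})$, so $\partial\langle\mathbf{R}\rangle/\partial\theta=-\mathbf{A}$. The update $\mathbf{F}=\mathbf{A}^{-1}\mathbf{R}$ has $\mathbf{H}$ equal to minus the identity. ∎

## 4 From $2J-1$ sources, only polynomials and sinusoids are robust

The construction above needs two outputs with no source in common. Say that $\mathbf{V}_0$ has the *complement property* if there are none: whenever every column is orthogonal to $\mathbf{u}$ or to $\mathbf{u}'$, one of these two vectors is zero. Equivalently, of any two complementary sets of columns, one spans $\mathbb{R}^J$. This is the condition for real phase retrieval (Balan *et al.* 2006). In general position it holds exactly when $I\ge2J-1$.

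**Theorem 2** *Let $\mathbf{V}_0$ have the complement property, and consider a robust rule with any finite number of parameters. For all $w$ in a dense open subset of $\mathcal{O}$, each component of the influence function equals, almost everywhere, a finite sum*

$$f(\mathbf{x})=\sum_a\pi_a(\mathbf{x})\,e^{i\xi_a\cdot\mathbf{x}}, \tag{11}$$

*where the $\pi_a$ are polynomials and $\xi_a\in\mathbb{R}^J$.*

Comment: the mean of (11) is a combination of derivatives of $\Phi$ at finitely many points. With two microphones, the theorem applies as soon as there is a third source.

### 4.1 Proof

There are three steps. A rule with $m$ parameters has to use the same influence function for all source densities in a family of codimension at most $2m$. If the spectrum of that function is infinite, it contains arbitrarily many frequencies that can be probed separately. Each of these imposes a further constraint on the family, which is a contradiction.

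#### 4.1.1 Many sources share one influence function

A component of $\mathbf{f}_w$ has the form $\mu(w)\cdot\mathbf{F}(\mathbf{x},\theta(w))$, where $w\mapsto(\theta,\mu)\in\mathbb{R}^{2m}$ is continuously differentiable. The points where this map has locally maximal rank, for every component, form a dense open subset of $\mathcal{O}$. Fix such a point $w^*$ and a component $f$ of $\mathbf{f}_{w^*}$, and define

$$Q(w)=\int f(\mathbf{V}_0\mathbf{s})\prod_kp_k^w(s_k)\,d\mathbf{s}. \tag{12}$$

This function is affine in each $w_k$.

**Lemma 1** *For any $w^{(1)},\dots,w^{(N)}\in C[1,2]^I$, the set of critical points in $\mathbb{C}^N$ of the polynomial $\mathbf{c}\mapsto Q(w^*+\sum_nc_nw^{(n)})$ has an irreducible component through $0$ of codimension at most $2m$.*

**Proof:** First adjoin finitely many directions, so that $\mathbf{c}\mapsto(\theta,\mu)$ attains the locally maximal rank at $0$. By the constant rank theorem, its level set through $0$ is a real manifold of codimension at most $2m$. Everywhere on this manifold the influence function has the same component $f$. Since the estimate is constant on $\mathcal{O}$, equation (7) says that every point of the manifold is critical for $Q$.

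The real points of a complex algebraic set have dimension no greater than its complex dimension. So the complex critical set has codimension at most $2m$ at $0$. Intersecting with the original subspace cannot increase the codimension, and the points of the intersection are critical for the restricted polynomial. ∎

#### 4.1.2 An infinite spectrum contains frequencies that do not mix

Write $f(\mathbf{x})=\int e^{i\xi\cdot\mathbf{x}}\,T(d\xi)$, where $T$ is an even tempered distribution, and let $\Omega$ be the support of $T$. A distribution with finite support is a combination of derivatives of point masses, so (11) is the statement that $\Omega$ is finite. Put $y_k(\xi)=|\mathbf{v}_k\cdot\xi|$.

**Lemma 2** *If $\Omega$ is infinite, there is a spanning set $S$ of columns with the following property. For every $M$ there are $\xi_1,\dots,\xi_M\in\Omega$, with $y_k(\xi_a)>0$ for $k\in S$, such that*

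$$\xi\in\Omega,\qquad y_k(\xi)=y_k(\xi_{a(k)})\ \text{ for all }k\in S \tag{13}$$

*is possible only if all the indices $a(k)$ equal one value $a$, and $\xi=\pm\xi_a$.*

**Proof:** Call a set $S$ *free* if, for every finite $E\subset\mathbb{R}$, some $\xi\in\Omega$ has $y_k(\xi)\notin E$ for all $k\in S$. Since $\Omega$ is infinite and the columns span, some singleton is free. Let $S$ be a maximal free set and $K$ its complement. By maximality there is a finite set $E$, containing $0$, such that

$$\xi\in\Omega,\quad y_k(\xi)\notin E\ \ (k\in S)\quad\Longrightarrow\quad y_l(\xi)\in E\ \ (l\in K). \tag{14}$$

Since $S$ is free, we can pick an infinite sequence in $\Omega$ along which each $y_k$, $k\in S$, avoids $E$ and never repeats a value. Let $\Lambda$ be an affine subspace of least dimension containing infinitely many terms, and discard the other terms. Every proper affine subspace of $\Lambda$ now contains only finitely many terms.

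By (14), $\mathbf{v}_l\cdot\xi$ is constant on $\Lambda$ for $l\in K$. For $k\in S$, $\mathbf{v}_k\cdot\xi$ is not constant. So there is a vector $\mathbf{e}$ parallel to $\Lambda$ that is orthogonal to all the columns in $K$ and to none in $S$. In particular $K$ does not span, and therefore $S$ does.

A *pattern* is a choice of indices $a(k)$, signs $\sigma_k$, and values $b_l\in\pm E$. It defines the equations

$$\mathbf{v}_k\cdot\xi=\sigma_k\,\mathbf{v}_k\cdot\xi_{a(k)}\ \ (k\in S),\qquad\mathbf{v}_l\cdot\xi=b_l\ \ (l\in K). \tag{15}$$

If the $\xi_a$ are terms of the sequence, then by (14) every solution of (13) fits some pattern. For a given pattern, the tuples $(\xi_1,\dots,\xi_M)\in\Lambda^M$ for which (15) has a solution $\xi\in\mathbb{R}^J$ form an affine subspace, possibly empty. Suppose that this subspace is the whole of $\Lambda^M$.

Move all the $\xi_a$ by $\mathbf{e}$. The solution moves by a vector $\mathbf{e}'$ with $\mathbf{v}_k\cdot\mathbf{e}'=\sigma_k\mathbf{v}_k\cdot\mathbf{e}$ on $S$ and $\mathbf{v}_l\cdot\mathbf{e}'=0$ on $K$. Every column is orthogonal to $\mathbf{e}'-\mathbf{e}$ or to $\mathbf{e}'+\mathbf{e}$. So $\mathbf{e}'=\pm\mathbf{e}$, and the signs have a common value $\sigma$.

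Now move only $\xi_a$ by $\sigma\mathbf{e}$, where $a$ is one of the indices in use. The solution moves by a vector $\mathbf{e}''\ne0$ with $\mathbf{v}_k\cdot\mathbf{e}''=\mathbf{v}_k\cdot\mathbf{e}$ when $a(k)=a$, and orthogonal to all the other columns. Every column is orthogonal to $\mathbf{e}''$ or to $\mathbf{e}''-\mathbf{e}$. So $\mathbf{e}''=\mathbf{e}$, and all the indices equal $a$. Since $S$ spans, $\xi=\sigma\xi_a$.

Each of the finitely many remaining patterns can thus occur only where some non-zero affine function on $\Lambda^M$ vanishes. Choose $\xi_1,\xi_2,\dots$ from the sequence in turn. When we reach the last argument on which such a function depends, only finitely many terms make it vanish, and we avoid them. ∎

#### 4.1.3 Each such frequency costs a constraint

Suppose that $\Omega$ is infinite, and take $M=2m+1$ in Lemma 2. For even Schwartz functions $h_k$, $k\in S$, define

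$$B\big((h_k)_{k\in S}\big)=T\Big[\prod_{k\in S}h_k(\mathbf{v}_k\cdot\xi)\prod_{l\notin S}\varphi_l^{w^*}(\mathbf{v}_l\cdot\xi)\Big]. \tag{16}$$

Since $S$ spans, the function in brackets is a Schwartz function, and $B$ is a continuous multilinear form.

Consider even bump functions $h_{ka}$ supported within $\rho$ of $\pm y_k(\xi_a)$. The map $\xi\mapsto(y_k)_{k\in S}$ is proper and $\Omega$ is closed. So for small $\rho$, Lemma 2 shows that the support of $\prod_kh_{k,a(k)}(\mathbf{v}_k\cdot\xi)$ misses $\Omega$ unless the indices all equal some $a$. In that case it meets $\Omega$ only near $\pm\xi_a$, and these two neighbourhoods contribute equally to (16).

This contribution can be made non-zero. Choose $J$ columns in $S$ that form a basis, and let the remaining bumps equal $1$ near $y_k(\xi_a)$. Products of narrow bumps in the $J$ basis coordinates span a dense set of test functions near $\xi_a$. The factors $\varphi_l^{w^*}$ are smooth and positive, and $\xi_a$ is in the support of $T$, so these products cannot all give zero. After rescaling,

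$$B\big((h_{k,a(k)})_{k\in S}\big)=\begin{cases}1&\text{if the }a(k)\text{ are all equal,}\\0&\text{otherwise.}\end{cases} \tag{17}$$

The perturbations (3) add to $\varphi_k$ a function $\int_1^2w_k(t)e^{-ty^2/2}dt$. Such functions are dense among even Schwartz functions. Indeed, an even tempered distribution that annihilates them annihilates every $y^{2n}e^{-y^2/2}$, by differentiation in $t$, and hence every Hermite function. We can therefore find perturbations $w^{(ka)}$, each affecting source $k$ alone, for which (17) holds to any desired accuracy.

Apply Lemma 1 to $Q(w^*+\sum c_{ka}w^{(ka)})$. This polynomial has degree $|S|\ge2$, and its leading part is as close as we please to $\sum_a\prod_{k\in S}c_{ka}$. Fix $k_0\in S$ and put $n=|S|-1$. On the $M$-dimensional subspace where $c_{ka}=t_a$ for all $k$,

$$\frac{\partial Q}{\partial c_{k_0a}}=t_a^n+R_a(\mathbf{t})+(\text{terms of degree}<n),\qquad|R_a(\mathbf{t})|\le\tfrac12\max_b|t_b|^n. \tag{18}$$

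Taking the $a$ with largest $|t_a|$, we see that the critical points in this subspace form a bounded set. A bounded complex algebraic set is finite. But by Lemma 1 this set has dimension at least $M-2m=1$. Hence $\Omega$ is finite. ∎

The use of a diagonal subtensor to bound the codimension of a critical set is the idea behind the geometric rank of Kopparty *et al.* (2020).

## 5 Learning of the nonlinearity does not restore robustness

### 5.1 Maximum likelihood

Consider MacKay's generative model with priors $q_{\beta_k}$ and $I>J$. The parameters $\theta$ are the mixing matrix and, if we wish, the gains $\beta_k$. The update is $\mathbf{F}=\partial\log P(\mathbf{x}|\theta)/\partial\theta$; a covariant version has the same equilibria. We take the reference densities to be the priors themselves, and $\theta_0$ to be the truth.

**Theorem 3** *(a) If $I\ge2J-1$, then for almost every $\mathbf{V}_0$ maximum likelihood is regular but not robust, whether the gains are fixed or learned.*

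*(b) For every $I>J$ and every $\epsilon>0$, there are sources $w\in\mathcal{U}_\epsilon$ and a non-empty open set of mixing matrices for which the equilibrium near the truth has the wrong directions.*

**Proof:** Let $C$ be a set of $J$ independent columns, forming a matrix $\mathbf{V}_C$. Then

$$P(\mathbf{x}|\theta)=\frac1{|\det\mathbf{V}_C|}\int\prod_kq_{\beta_k}(s_k)\prod_{k\notin C}ds_k,\qquad\mathbf{s}_C=\mathbf{V}_C^{-1}\Big(\mathbf{x}-\sum_{k\notin C}s_k\mathbf{v}_k\Big). \tag{19}$$

Since $q_\beta(s)$ is within constant factors of $e^{-|s|}$, posterior moments of $\mathbf{s}$ grow at most polynomially in $\mathbf{x}$. The same then holds for all derivatives of $\log P$, so $\Psi$ is smooth.

The matrix $-\mathbf{H}$ is the Fisher information. A null vector of it would give $\delta\log\Phi=0$. Continue this identity to complex $\xi$ using (2). The pole on the hyperplane $\mathbf{v}_k\cdot\xi=i$ comes only from the factor $n=0$ of source $k$, which does not involve $\beta_k$. So $\delta\mathbf{v}_k\cdot\xi=0$ on that hyperplane, and $\delta\mathbf{v}_k=0$. The pole from $n=1$ then gives $\delta\beta_k=0$. Thus $\mathbf{H}$ is invertible. Condition 2 holds because the model is correct at $w=0$.

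(a) Let $\mathbf{u}$ be a vertex of the polytope $\{\mathbf{u}:|\mathbf{u}\cdot\mathbf{v}_k|\le1\text{ for all }k\}$. For almost every $\mathbf{V}_0$, exactly $J$ constraints are tight there; let these form $C$. After changing the signs of some columns, $\mathbf{u}\cdot\mathbf{v}_k=1$ on $C$ and $|\mathbf{u}\cdot\mathbf{v}_k|<1$ elsewhere. This persists for $\theta$ near $\theta_0$, with $\mathbf{u}$ depending smoothly on $\theta$.

Write $q_\beta(s)=e^{-s}r_\beta(s)$, where $r_\beta(s)\propto(1+e^{-2\beta s})^{-1/\beta}$. Then (19) becomes

$$P(\mathbf{x}|\theta)=\frac{e^{-\mathbf{u}\cdot\mathbf{x}}}{|\det\mathbf{V}_C|}\int\prod_{k\in C}r_{\beta_k}(s_k)\prod_{k\notin C}q_{\beta_k}(s_k)\,e^{(\mathbf{u}\cdot\mathbf{v}_k)s_k}\,ds_k. \tag{20}$$

The functions $r_\beta$ and $\partial r_\beta/\partial\beta$ are bounded and converge as $s\to\infty$, and $r_\beta'$ decays exponentially. Let $\mathbf{x}\to\infty$ along a ray in the open cone generated by the columns in $C$. By dominated convergence, the integral and its first derivatives in $\theta$ tend to limits that do not depend on the ray, and the limit of the integral is positive. So every linear combination $f$ of the components of $\mathbf{F}$ equals an affine function plus $o(1)$ along these rays.

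Suppose the rule were robust. By Theorem 2 some non-zero $f$ of mean zero would also have the form (11). On a ray, a function of that form which tends to zero is identically zero. So $f$ is affine on the cone, and hence everywhere. Being even and of mean zero, it vanishes, which is a contradiction.

(b) Let $\mathbf{V}_0$ be block diagonal, with an identity block of size $J-2$ and a $2\times(I-J+2)$ block to which (a) applies. At block diagonal parameters the likelihood factorizes, and the average gradient in the off-block entries vanishes by sign symmetry. So the equilibrium is made up of the equilibria of the two blocks. It is biased for some arbitrarily small $w$, and the bias is continuous in $\mathbf{V}$. ∎

### 5.2 Sparse codes and networks

Call an update *tame* if, for each $\theta$, it is definable from arithmetic, inequalities and the exponential function. This allows tanh, logarithms, thresholds, and minimization over finitely many hidden variables. By Wilkie (1996), a definable subset of the line is a finite union of points and intervals.

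**Corollary 1** *Let $I\ge2J-1$. For almost every $\mathbf{V}_0$, a robust rule whose update is tame and $O(1+|\mathbf{x}|^r)$, for an integer $r$, must have*

$$r\ge4\qquad\text{and}\qquad\binom{J+r-1}{r}>I. \tag{21}$$

**Proof:** A definable function is continuous off a definable null set, so the function (11) is itself definable. If it had a non-zero frequency, then a high derivative along a generic line would change sign infinitely often. So each component of $\mathbf{f}_w$ is an even polynomial of degree at most $r$, for arbitrarily small $w\in\mathcal{O}$.

If the source variances are $\sigma_k^2$, the variation $\delta\mathbf{v}_1=\mathbf{v}_2/\sigma_1^2$, $\delta\mathbf{v}_2=-\mathbf{v}_1/\sigma_2^2$ changes the directions but not the covariance of $\mathbf{x}$. For small $w$ it changes the estimate, so by (7) some component has degree at least 4.

Next, replace source $k$ by a Gaussian of variance $t$. The mean of a component $f$ becomes a polynomial in $t$, which vanishes on $[1,2]$ by (7). Its leading coefficient shows that the top homogeneous part of $f$ vanishes at $\mathbf{v}_k$. A non-zero form of degree at most $r$ can vanish at $I$ generic points only if the second inequality holds. ∎

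Sparse coding with an $\ell_1$ penalty, autoencoders with tanh or threshold-linear units and squared error, and Attias's mixture-of-Gaussians priors all have tame updates of at most quadratic growth. None of them has a regular equilibrium that is robust, however many hidden units or mixture components it is given. With two microphones, a tame robust update must grow at least as fast as $|\mathbf{x}|^I$.

## 6 The size of a bounded rule

High powers of $\mathbf{x}$ are of no use for sources such as the Cauchy sources in MacKay's examples. Can the update be kept bounded?

**Theorem 4** *(a) Let the entries of $\mathbf{V}_0$ be algebraically independent over $\mathbb{Q}$, as they are for almost every matrix. If a robust rule has $m$ parameters and $\mathbf{F}(\cdot,\theta)$ is bounded for each $\theta$, then*

$$I<15\,J\lambda\ln(4\lambda),\qquad\text{where }\lambda=\log_2(4m+4). \tag{22}$$

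*In particular $m\ge2^{c(I/J)/\log(I/J)}$ for large $I/J$, with an absolute constant $c>0$.*

*(b) For every $\mathbf{V}_0$ in general position there is a robust rule with a bounded update, a stable equilibrium, and*

$$m=I(J-1)\Big(1+2\cdot3^{\lceil(I-1)/(J-1)\rceil}\Big). \tag{23}$$

### 6.1 Proof of the lower bound

We may assume $I\ge2J-1$, since otherwise (22) is trivial. Call a non-empty finite set $X\subset\mathbb{R}^J$ *hidden* if, for every $\xi\in X$ and every $k$, some other $\xi'\in X$ has $\mathbf{v}_k\cdot\xi'=\mathbf{v}_k\cdot\xi$. We find a hidden set with at most $4m+4$ points, and then show that hidden sets are large.

#### 6.1.1 A small rule gives a small hidden set

Take $w^*$ and $f\neq0$ as in section 4.1.1. A bounded even function of the form (11) is $f=\sum_ab_a\cos(\xi_a\cdot\mathbf{x})$, with $b_a\ne0$ and the $\xi_a$ distinct up to sign. So $Q$ depends only on the finitely many numbers $c_{k,y}=\varphi_k^w(y)$, where $y$ ranges over the values $y_k(\xi_a)$. Let there be $N$ of them. They can be varied independently, because the functions $t\mapsto e^{-ty^2/2}$ for distinct $y\geq0$ are linearly independent.

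In these variables $Q=\sum_ab_a\mathbf{c}^{A_a}$, where the exponent vector $A_a\in\{0,1\}^N$ marks the $I$ pairs $(k,y_k(\xi_a))$. By Lemma 1 there is an irreducible variety $Z$ of dimension $D\ge N-2m$, through a point with positive coordinates, on which

$$\sum_ab_a\,\mathbf{c}^{A_a}A_a=0. \tag{24}$$

We now use valuations, in the manner of Bieri and Groves (1984). Choose $D$ coordinates that are algebraically independent on $Z$. Any real values assigned to them define a valuation, trivial on $\mathbb{C}$, of the field they generate. It extends to a real valuation of the finite extension $\mathbb{C}(Z)$. Let $\omega\in\mathbb{R}^N$ list the valuations of all the coordinates.

The vectors $A_a$ that minimize $A_a\cdot\omega$ are linearly dependent. Otherwise, a linear functional applied to (24) would give a vanishing sum with just one term of least valuation. So these vectors include a minimal dependent set $\mathcal{C}$, and $\omega$ lies in the subspace where the $A_a\cdot\omega$, $a\in\mathcal{C}$, are equal. All the $A_a$ have coordinate sum $I$, so this subspace has codimension $|\mathcal{C}|-2$.

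There are finitely many such subspaces, and their projections cover $\mathbb{R}^D$. One of them therefore has dimension at least $D$, giving $|\mathcal{C}|\le2m+2$. In a minimal dependent set, each vector shares each of its non-zero positions with another vector. Hence $X=\{\pm\xi_a:a\in\mathcal{C}\}$ is hidden, and $|X|\le4m+4$.

#### 6.1.2 Hidden sets are large

For $J=2$ a bound of the following order is due to Matoušek *et al.* (2008), and the use of spanning trees with disjoint sets of directions is their idea. The entropy argument below gives every dimension.

**Lemma 3** *If the entries of $\mathbf{V}_0$ are algebraically independent, and a hidden set has at most $2^\lambda$ points, then $I<15J\lambda\ln(4\lambda)$.*

**Proof:** Column $k$ divides any $Y\subseteq X$ into *$k$-classes*, on which $\mathbf{v}_k\cdot\xi$ is constant. Let $r_k(Y)$ be $|Y|$ minus the number of these classes. Then $r_k(X)\ge|X|/2$. Choose $Y$, with at least two points, to maximize

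$$\frac{\sum_kr_k(Y)}{|Y|\log_2|Y|}.$$

The maximum is at least $I/2\lambda$.

Given a partition of $Y$ into parts $Y_i$, let $\mathcal{E}$ be its entropy, the average over points of $\log_2(|Y|/|Y_i|)$. Put $D_k=r_k(Y)-\sum_ir_k(Y_i)$. A $k$-class that meets $j$ parts contributes $j-1$ to $D_k$. By the choice of $Y$, a uniformly random $k$ satisfies

$$\langle D_k\rangle\ge|Y|\,\mathcal{E}/2\lambda. \tag{25}$$

Start from the partition into single points. Repeatedly draw $k$ at random, and merge any parts that meet a common $k$-class. When a class meets $j$ parts, all but the largest at least double in size. So at least $D_k$ points have their part doubled, and $\mathcal{E}$ falls by at least $D_k/|Y|$. By (25), its expectation shrinks by a factor $1-1/2\lambda$ at each draw. After $\lceil2\lambda\ln4\lambda\rceil$ draws, $\mathcal{E}\le1$ with probability at least $3/4$. Some part then contains at least half of $Y$.

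Let $2^{-L}$ be the fraction outside this part, so that $L\ge1$. Apply (25) to the partition into this part and the rest, whose entropy is at least $L2^{-L}$. The next draw absorbs a fraction $z\in[0,1]$ of the rest, with $\langle z\rangle\ge L/2\lambda$. The new value satisfies $L'\ge L+z$, so

$$\Big\langle\frac1{L'}\Big\rangle\le\frac1L-\frac{\langle z\rangle}{2L^2}\le\Big(1-\frac1{4\lambda}\Big)\frac1L. \tag{26}$$

Here $1/L=0$ once nothing remains, and $1/L\ge1/\lambda$ until then. So $\lceil4\lambda\ln4\lambda\rceil$ further draws complete the merging with probability at least $3/4$.

Altogether, $t\le7.5\lambda\ln4\lambda$ draws connect $Y$ with probability at least $1/2$. A random set of $t$ distinct columns does at least as well. If $I\ge2Jt$, choose $2J$ disjoint random sets of $t$ columns. In some outcome, $J$ of them each connect $Y$.

Each of these $J$ sets gives a spanning tree of $Y$, whose edges $\{\xi,\xi'\}$ satisfy $\mathbf{v}_k\cdot(\xi-\xi')=0$ for some $k$ in that set. Regard these as $J(|Y|-1)$ linear equations for the positions of the points relative to one of them. The determinant is an integer polynomial in the entries of $\mathbf{V}_0$. It is not the zero polynomial, for the equations have only the trivial solution when the columns in the $j$th set are replaced by the $j$th coordinate vector. So it is non-zero at $\mathbf{V}_0$, and all the points of $Y$ coincide. This contradiction shows that $I<2Jt$. ∎

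This proves part (a).

### 6.2 Construction of a bounded rule

We use the finite differences of classical characterization theory (Kagan *et al.* 1973). Fix a source $k$, and divide the others into $n=\lceil(I-1)/(J-1)\rceil$ groups of at most $J-1$. For group $b$ choose $\mathbf{u}_b$ orthogonal to its columns but not to $\mathbf{v}_k$. Let $\mathbf{u}_0$ be orthogonal to $\mathbf{v}_k$. With $\nabla_{\mathbf{u}}h(\xi)=h(\xi+\mathbf{u})-h(\xi)$, define

$$R=\nabla_{\mathbf{u}_0}\nabla_{\mathbf{u}_1}^2\cdots\nabla_{\mathbf{u}_n}^2\log\Phi(\xi). \tag{27}$$

This involves $\Phi$ at $2\cdot3^n$ points. It vanishes for all source densities with positive characteristic functions, since each $\kappa_l(\mathbf{v}_l\cdot\xi)$ is constant along one of the steps.

In the variation (8), each term with $l\ne k$ is affine along its own $\mathbf{u}_b$, and is removed by the second difference. What remains is

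$$\delta R=(\delta\mathbf{v}_k\cdot\mathbf{u}_0)\;\nabla_{\mathbf{u}_1}^2\cdots\nabla_{\mathbf{u}_n}^2\,\kappa_k'(\mathbf{v}_k\cdot\xi). \tag{28}$$

Since $\kappa_k$ is not a polynomial, we can choose $\xi$ and the lengths of the $\mathbf{u}_b$ so that the last factor is non-zero. Let $k$ range over the sources, and $\mathbf{u}_0$ over a basis of $\mathbf{v}_k^\perp$. We obtain a vector $\mathbf{R}$ whose derivative $\mathbf{A}$ with respect to the true directions is invertible.

The parameters are the estimated directions $\hat{\mathbf{d}}$, and a running average $\rho_\zeta$ for each point $\zeta$ occurring in (27). The points follow $\hat{\mathbf{d}}$ smoothly, preserving the orthogonality relations. The rule is

$$\Delta\rho_\zeta=\eta\,[\cos(\zeta\cdot\mathbf{x})-\rho_\zeta],\qquad\Delta\hat{\mathbf{d}}=\eta\,\mathbf{A}^{-1}\mathbf{R}(\rho), \tag{29}$$

where $\rho_\zeta$ replaces $\Phi(\zeta)$ in $\mathbf{R}$. The true directions, with $\rho_\zeta=\Phi(\zeta)$, form an equilibrium for all these sources.

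In the variables $(\hat{\mathbf{d}},\rho)$ the Jacobian has the form $\mathbf{H}=\begin{bmatrix}0&\mathbf{H}_1\\\mathbf{H}_2&-\mathbf{1}\end{bmatrix}$, and $\mathbf{H}_1\mathbf{H}_2=-\mathbf{1}$ as in section 3.1. Each eigenvalue is $-1$ or a root of $z^2+z+1$. So the equilibrium is regular and stable, and counting parameters gives (23). ∎

### 6.3 Comments

1. Theorem 2 is unchanged by adding Gaussian noise of fixed covariance. We apply it to the update averaged over the noise; this multiplies $T$ by a smooth positive function and leaves its support alone.

2. Its proof does not use condition 2 of section 2.2. So it also covers a square mixture in which each microphone adds its own heavy-tailed noise of unknown density. That is a mixture of $2J$ sources, and it generically has the complement property.

3. The rules of Theorems 1 and 4(b) are local. No claim is made about convergence from a distant start.

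4. The impossibility results concern exact consistency of smooth rules of the form (4), for sources with densities. They do not cover a number of parameters that grows with the data, updates that couple several samples nonlinearly, or sources known to be exactly sparse. They do not say how large the bias is.

Two gaps remain: whether Theorem 3(b) holds for almost every matrix when $J<I\le2J-2$, and whether the factor $\ln(4\lambda)$ can be removed from (22).
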